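# A Short Proof of the Restricted Singular Value Bound for Gaussian Low-rank Approximations

Claude

*Autonomous unpublished manuscript*

## Notations

As in [6], a *test matrix* is a matrix of independent $\mathcal N(0,1)$ entries. The symbol $\|\cdot\|_2$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $B^N$ for the Euclidean unit ball of $\mathbb R^N$. For a random scalar, vector or matrix $X$, we write $\|X\|_{L_q}=(\mathbb E\|X\|_2^q)^{1/q}$.

To a nonempty bounded set $T\subset\mathbb R^N$ we attach its Gaussian width, its radius, and the positive part of its support function,

$$w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle,\qquad \mathrm{rad}(T)=\sup_{x\in T}\|x\|_2,\qquad h_T(z)=\max\Big\{0,\ \sup_{x\in T}\langle z,x\rangle\Big\},$$

where $g\sim\mathcal N(0,I_N)$.

## Problem statement

Consider a matrix $A\in\mathbb R^{n\times d}$ of rank $r$, with thin singular value decomposition $A=UDV^\top$ and singular values $\sigma_1\geqslant\dots\geqslant\sigma_r>0$. Take a target rank $1\leqslant k<r$, an oversampling parameter $p$, and a test matrix $S\in\mathbb R^{d\times m}$ with $m=k+p$. Writing $P_{AS}$ for the orthogonal projector onto the range of $AS$, we study the residual and its largest singular value over a nonempty compact set $\mathcal C\subset\mathbb R^d$,

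$$R=(I-P_{AS})A,\qquad \sigma_{\mathcal C}(A,S)=\sup_{x\in\mathcal C}\|Rx\|_2. \tag{1}$$

The error will be measured against

$$\tau_k=\sigma_{k+1}+\sqrt{\frac1k\sum_{j=k+1}^r\sigma_j^2}. \tag{2}$$

The main theorem of Lacotte [6, Theorem 2] concerns a uniformly random $V$, independent of $S$. It asserts that, for $k\leqslant r/2$ and $p=k+1$,

$$\sigma_{\mathcal C}(A,S)\lesssim\frac{1}{1-2\sqrt{(r-k)/d}}\cdot\frac{w(\mathcal C)+\sqrt k\,\mathrm{rad}(\mathcal C)}{\sqrt d}\,\tau_k \tag{3}$$

with probability at least $1-c_1e^{-c_2m}$, all constants being universal. The statement presupposes $r-k<d/4$, since otherwise its first factor is negative or undefined.

We give a short proof of (3), with explicit constants and without the first factor. The idea is to apply $R$ to a single additional Gaussian vector and to estimate one moment of the result, of order about $p$. That moment controls the supremum over $\mathcal C$. It also yields the bound for a deterministic matrix $A$ in [6, Theorem 1].

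## Analysis

We split $V=[V_k\ \ V_{r-k}]$ after its $k$-th column, and we set $D_{r-k}=\mathrm{diag}(\sigma_{k+1},\dots,\sigma_r)$. In this section, $A$ is deterministic and $q\geqslant2$ is an even integer.

The only non-elementary result that we use is Gaussian concentration [1, Theorem 5.6]: if $F:\mathbb R^N\to\mathbb R$ is $L$-Lipschitz and $g\sim\mathcal N(0,I_N)$, then

$$\mathbb P\big(F(g)-\mathbb EF(g)\geqslant t\big)\leqslant e^{-t^2/(2L^2)}\qquad\text{for all }t>0. \tag{4}$$

We also recall two Gamma integrals. For $\xi\sim\mathcal N(0,I_\nu)$ with $\nu>q$,

$$\mathbb E\,\xi_1^q=(q-1)!!=1\cdot3\cdots(q-1),\qquad \mathbb E\,\|\xi\|_2^{-q}=\frac1{(\nu-2)(\nu-4)\cdots(\nu-q)}. \tag{5}$$

By concavity, $\log(2i-1)\geqslant\frac12\int_{2i-2}^{2i}\log t\,\mathrm dt$. Summing over $1\leqslant i\leqslant q/2$ gives

$$(q-1)!!\geqslant(q/e)^{q/2}. \tag{6}$$

Our first lemma is a Gaussian form of a moment estimate of Litvak, Milman and Schechtman [8].

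**Lemma 1.** *For any nonempty bounded set $T\subset\mathbb R^N$ and $g\sim\mathcal N(0,I_N)$,*

$$\sqrt{\frac q{2e}}\;\mathrm{rad}(T)\;\leqslant\;\|h_T(g)\|_{L_q}\;\leqslant\;w(T)+\sqrt q\;\mathrm{rad}(T). \tag{7}$$

*Proof.* For each $x\in T$, we have $h_T(g)\geqslant\max\{0,\langle g,x\rangle\}$. By (5) and (6),

$$\mathbb E\,h_T(g)^q\geqslant\tfrac12(q-1)!!\,\|x\|_2^q\geqslant\Big(\frac q{2e}\Big)^{q/2}\|x\|_2^q,$$

which proves the lower bound.

For the upper bound, we may assume that $L=\mathrm{rad}(T)>0$. The function $F(g)=\sup_{x\in T}\langle g,x\rangle$ is $L$-Lipschitz, with mean $w(T)\geqslant0$. Hence $h_T(g)\leqslant w(T)+Z$, where $Z=\max\{0,F(g)-w(T)\}$, and (4) gives

$$\mathbb EZ^q\leqslant\int_0^\infty qt^{q-1}e^{-t^2/(2L^2)}\,\mathrm dt=(2L^2)^{q/2}\,(q/2)!\leqslant(qL^2)^{q/2}.\qquad\square$$

Next, we estimate the residual on one Gaussian vector. We treat this vector as one more column of the sketch, as in the leave-one-out estimator of Epperly and Tropp [3]. We then combine the columns so as to cancel the $k$ leading singular directions, which is the principle behind the deterministic bound of Halko, Martinsson and Tropp [5, Theorem 9.1].

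**Lemma 2.** *Let $g\sim\mathcal N(0,I_d)$ be independent of $S$. If $q\leqslant p$, then*

$$\|Rg\|_{L_q}\leqslant\sqrt{\frac{em}q}\,\Big(\|D_{r-k}\|_F+\sqrt q\,\sigma_{k+1}\Big). \tag{8}$$

*Proof.* Put $\widetilde S=[S\ \ g]\in\mathbb R^{d\times(m+1)}$. Since $V$ has orthonormal columns, $G_1=V_k^\top\widetilde S$ and $G_2=V_{r-k}^\top\widetilde S$ are independent test matrices. The kernel of $G_1$ is therefore a uniformly random subspace of $\mathbb R^{m+1}$ of dimension $p+1$.

Let $\Pi$ be the orthogonal projector onto this kernel, let $u$ be the last coordinate vector of $\mathbb R^{m+1}$, and set $\beta=\|\Pi u\|_2$. Almost surely $\beta>0$, and the vector $c=\Pi u/\beta^2$ satisfies

$$G_1c=0,\qquad \langle c,u\rangle=1,\qquad \|c\|_2=1/\beta.$$

The second identity shows that $A\widetilde Sc$ lies in $Ag+\mathrm{range}(AS)$, whose shortest element is $Rg$. Using the first identity, we get

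$$\|Rg\|_2\leqslant\|A\widetilde Sc\|_2=\|D_{r-k}G_2c\|_2.$$

Given $G_1$, the unit vector $\beta c$ is fixed, so $g'=\beta G_2c$ is standard Gaussian and independent of $\beta$. Consequently,

$$\|Rg\|_{L_q}\leqslant\|\beta^{-1}\|_{L_q}\,\|D_{r-k}g'\|_{L_q}\leqslant\|\beta^{-1}\|_{L_q}\Big(\|D_{r-k}\|_F+\sqrt q\,\sigma_{k+1}\Big). \tag{9}$$

The last step is Lemma 1 for $T=D_{r-k}B^{r-k}$, which has radius $\sigma_{k+1}$ and width $\mathbb E\|D_{r-k}g'\|_2\leqslant\|D_{r-k}\|_F$.

By rotational invariance, the law of $\beta$ is unchanged if we project a uniformly random unit vector onto a fixed subspace of dimension $p+1$ instead. Thus $\beta$ is distributed as $\|\xi'\|_2/\|\xi\|_2$, where $\xi\sim\mathcal N(0,I_{m+1})$ and $\xi'$ collects its first $p+1$ coordinates. This ratio is independent of $\|\xi\|_2$, so (5) and (6) give

$$\mathbb E\beta^{-q}=\frac{\mathbb E\|\xi'\|_2^{-q}}{\mathbb E\|\xi\|_2^{-q}}=\frac{(m-1)(m-3)\cdots(m+1-q)}{(p-1)(p-3)\cdots(p+1-q)}\leqslant\frac{m^{q/2}}{(q-1)!!}\leqslant\Big(\frac{em}q\Big)^{q/2}. \tag{10}$$

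Substituting (10) into (9) proves the claim. $\square$

From now on, we assume that $p\geqslant\max\{k,2\}$, and we let $q$ be the largest even integer not exceeding $p$. Then $q\geqslant p-1$ and $q\geqslant2p/3$. In particular, $k\leqslant3q/2$ and $m\leqslant3q$, so that (8) implies

$$\sqrt{\frac{2e}q}\;\|Rg\|_{L_q}\leqslant\sqrt{2e}\,\sqrt{3e}\,\sqrt{3/2}\;\tau_k=3e\,\tau_k. \tag{11}$$

To pass from moments to probabilities, we use Markov's inequality: for a random variable $X\geqslant0$,

$$\mathbb P\big(X>e\|X\|_{L_q}\big)\leqslant e^{-q}\leqslant e^{1-p}. \tag{12}$$

This already settles the deterministic case. The set $T=R^\top B^n$ has radius $\|R\|_2$, and $h_T(g)=\|Rg\|_2$. The lower bound of Lemma 1, applied conditionally on $S$, and (11) give $\|R\|_{L_q}\leqslant3e\,\tau_k$. Moreover, $R=RVV^\top$ and $I-P_{AS}$ is a contraction, so for every $x$,

$$\|Rx\|_2\leqslant\|RV_kV_k^\top x\|_2+\|AV_{r-k}V_{r-k}^\top x\|_2\leqslant\|R\|_2\,\|V_k^\top x\|_2+\|D_{r-k}V_{r-k}^\top x\|_2.$$

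In view of (12) and $3e^2<23$, we have proved the following statement. Its case $p=k+1$ gives [6, Theorem 1].

**Theorem 1.** *Let $A$ be deterministic, $1\leqslant k<r$ and $p\geqslant\max\{k,2\}$. With probability at least $1-e^{1-p}$, we have $\|R\|_2\leqslant23\,\tau_k$ and, for every nonempty compact set $\mathcal C$,*

$$\sigma_{\mathcal C}(A,S)\leqslant23\,\mathrm{rad}(V_k^\top\mathcal C)\,\tau_k+\sup_{x\in\mathcal C}\|D_{r-k}V_{r-k}^\top x\|_2. \tag{13}$$

## Random right singular matrix $V$

We now keep $U$, $D$ and $\mathcal C$ fixed, and we draw $V$, independently of $S$, from the uniform (Haar) distribution on $d\times r$ matrices with orthonormal columns. This is the model underlying equations (14) and (15) of [6]. We work directly from (11), and Theorem 1 is not needed.

Let $z\sim\mathcal N(0,I_n)$ and $g\sim\mathcal N(0,I_d)$ be independent of $(V,S)$, and set $Y=R^\top z$. The set $R\mathcal C$ has radius $\sigma_{\mathcal C}(A,S)$, and $h_{R\mathcal C}(z)=h_{\mathcal C}(Y)$. We apply the lower bound of Lemma 1 conditionally on $(V,S)$ and average its $q$-th power, which gives

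$$\|\sigma_{\mathcal C}(A,S)\|_{L_q}\leqslant\sqrt{\frac{2e}q}\;\|h_{\mathcal C}(Y)\|_{L_q}. \tag{14}$$

The law of $Y$ is rotationally invariant. Indeed, for a fixed orthogonal matrix $O\in\mathbb R^{d\times d}$, the pair $(OV,OS)$ has the same law as $(V,S)$. This substitution replaces $A$ by $AO^\top$ and leaves $AS$ unchanged, so it replaces $R$ by $RO^\top$ and $Y$ by $OY$. Hence $Y$ is distributed as $\|Y\|_2\,\theta$, with $\theta$ uniform on the unit sphere and independent of $Y$. Since $h_{\mathcal C}$ is positively homogeneous,

$$\|h_{\mathcal C}(Y)\|_{L_q}=\|Y\|_{L_q}\,\|h_{\mathcal C}(\theta)\|_{L_q}=\|Rg\|_{L_q}\,\|h_{\mathcal C}(\theta)\|_{L_q}. \tag{15}$$

The second equality holds because $R$ and $R^\top$ have the same nonzero singular values, so that $\|R^\top z\|_2$ and $\|Rg\|_2$ have the same law given $R$.

The vector $g$ factors into length and direction in the same way as $Y$, and $\|g\|_{L_q}\geqslant\|g\|_{L_2}=\sqrt d$. The upper bound of Lemma 1 then yields

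$$\|h_{\mathcal C}(\theta)\|_{L_q}=\frac{\|h_{\mathcal C}(g)\|_{L_q}}{\|g\|_{L_q}}\leqslant\frac{w(\mathcal C)+\sqrt p\,\mathrm{rad}(\mathcal C)}{\sqrt d}. \tag{16}$$

Finally, (11) holds for every fixed $V$, and hence for random $V$ as well. Together with (14), (15) and (16), it gives

$$\|\sigma_{\mathcal C}(A,S)\|_{L_q}\leqslant3e\;\frac{w(\mathcal C)+\sqrt p\,\mathrm{rad}(\mathcal C)}{\sqrt d}\;\tau_k.$$

An application of (12) completes the proof of the main result.

**Theorem 2.** *Let $U$, $D$ and the nonempty compact set $\mathcal C$ be fixed, and let $V$ be Haar distributed and independent of the test matrix $S$. If $1\leqslant k<r$ and $p\geqslant\max\{k,2\}$, then, with probability at least $1-e^{1-p}$,*

$$\sigma_{\mathcal C}(A,S)\leqslant23\left(\frac{w(\mathcal C)+\sqrt p\,\mathrm{rad}(\mathcal C)}{\sqrt d}\right)\left(\sigma_{k+1}+\sqrt{\frac1k\sum_{j=k+1}^r\sigma_j^2}\right). \tag{17}$$

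To recover (3), take $p=k+1$. Then $p\leqslant2k$ and $m\leqslant3k$, so that

$$\sigma_{\mathcal C}(A,S)\leqslant33\;\frac{w(\mathcal C)+\sqrt k\,\mathrm{rad}(\mathcal C)}{\sqrt d}\;\tau_k \tag{18}$$

with probability at least $1-e^{-k}\geqslant1-e^{-m/3}$. The first factor of (3) exceeds one whenever it is positive, so (18) implies (3). The removal of this factor is not new. Lacotte and Pilanci [7, Lemma 2] state such a bound for $m=2k$ and for $\mathcal C$ the intersection of a tangent cone with the unit ball. The choice $p=k\geqslant2$ in Theorems 1 and 2, applied to $A^\top$, recovers their Lemmas 1 and 2.

We close by comparing the proofs. Both [6] and [7] pass through the two terms on the right-hand side of (13). In [6], that inequality comes from the monotonicity and limiting argument of Witten and Candès [10], the Chevet–Gordon inequality, and tail bounds for two norms of a Gaussian pseudo-inverse. Its two terms then require a theorem on random projections of sets, a comparison of Haar and Gaussian matrices, and the Chevet–Gordon inequality again.

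That route can be shortened by quoting the spectral norm bound of [5], but the proof of this bound itself rests on the Chevet–Gordon inequality and the pseudo-inverse estimates. The recent upper bound of Guédon, Litvak, Tatarko and Vritsiou [4] for the related problem of random sections likewise uses the Chevet–Gordon inequality and bounds on smallest singular values.

The argument above uses none of these results on random matrices, and no nets or chaining. The pseudo-inverse estimates are replaced by the scalar computation (10). The comparison of Haar and Gaussian matrices, treated in general by Tropp [9], reduces to polar coordinates for one vector in (15) and (16). Estimating an operator norm with a random vector is an old idea (see Dixon [2] and [5, Section 4.3]). Our contribution is the observation that one such vector, taken at a moment of order about $p$, handles the randomness of both $S$ and $V$.
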